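# Tight Round Complexity of Sequential Federated Unlearning: Erasing the Server Costs Quadratically More than Erasing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Unlearning (FU) must serve a stream of client departures with fewer communication rounds than retraining after each one. We determine the number of rounds needed, up to logarithmic factors, for FedAvg with Gaussian noise and non-convex losses. Suppose that $M$ clients train for $N$ rounds with noise level $\sigma$, that their updates differ by at most $C$, and let $\lambda=C\sqrt N/(\sigma M)$. The cost of one retraining pays for $\tilde\Theta(1/\lambda)$ requests in the worst order, and for $\tilde\Theta(1/\lambda^2)$ requests in a uniformly random order. Both rates are attained with exact unlearning and without contacting departed clients. Our main result is that the quadratic gain requires the server to keep information about those clients. If its memory must also be unlearned, even approximately, a random order is as expensive as the worst one. The lower bounds hold for smooth losses and for every first-order scheme whose loss matches that of retraining, even with unlimited memory and polynomially many parallel queries.

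## 1 Introduction

Data protection law lets people withdraw their data. Machine Unlearning (MU) studies how to carry such a withdrawal over to a trained model (Cao and Yang, 2015; Ginart et al., 2019). The reference is retraining on the remaining data, and the aim is to reproduce its outcome at a lower cost.

In Federated Learning (FL), the data stay with the clients. A server trains by averaging their updates, most often with FedAvg (McMahan et al., 2017), and cost is counted in communication rounds. Federated Unlearning (FU) faces two further constraints: a client who has left cannot be asked for help, and departures keep coming.

Fraboni et al. (2024) addressed both constraints with SIFU. Its server logs each client's contribution, rolls back to a checkpoint chosen from this log, perturbs it, and retrains. That work leaves two questions open.

1. How many rounds does a sequence of requests need? The speed-up of SIFU is measured experimentally, and its non-convex certificate degrades exponentially in the number of rounds kept.
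2. Does efficiency depend on keeping records of departed clients? The guarantee of SIFU covers the published model, while its stored checkpoints were computed with their data.

We answer both questions for FedAvg with Gaussian noise. Table 1 gives the optimal amortized number of rounds per request, where retraining costs $N$. Every entry is attained with exact unlearning, and allowing $\epsilon\le1$ and $\delta\le1/M$ improves none of them.

| What is unlearned | Worst order | Random order |
|---|---|---|
| The published model | $\tilde\Theta(N\lambda)$ | $\tilde\Theta(N\lambda^2)$ |
| The model and the server's memory | $\tilde\Theta(N\lambda)$ | $\tilde\Theta(N\lambda)$ |

*Table 1: Rounds per request for $\lambda\le 1$, in the parameter range of Theorem 4.*

Section 2 gives the definitions and reviews earlier work. Section 3 presents Exact Rewinding (ER), which handles one request. Section 4 builds two sequential schemes from ER, and Section 5 states the matching lower bounds. The appendices contain the proofs.

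## 2 Background and Related Work

### 2.1 Machine Unlearning

**Definition 1.** Random variables $X,Y$ are $(\epsilon,\delta)$-indistinguishable if, for every measurable set $\mathcal S$,
$$\mathbb P(X\in\mathcal S)\le e^\epsilon\,\mathbb P(Y\in\mathcal S)+\delta,$$
and the same holds with $X$ and $Y$ exchanged. A guarantee with $\epsilon=\delta=0$ is called exact.

**MU through noise perturbation.** These methods bound the distance to the retrained model and mask it with noise. Neel et al. (2021) treat sequential requests for convex losses, and Kuang and Xia (2026) calibrate the noise for a whole sequence of releases. For non-convex losses, the rewinding bounds of Mu and Klabjan (2025) are exponential in the number of steps.

**MU through coupling.** Ullah et al. (2021) obtain exact unlearning by coupling two noisy training trajectories one step at a time. Their recomputation probability exceeds the total variation stability of the trajectory by a factor $\sqrt N$, a gap they point out.

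**MU with and without a secret state.** Neel et al. (2021) distinguish algorithms that keep unprotected internal state from *perfect* algorithms, which do not. Chourasia and Shah (2023) show that cached computations can leak deleted data. For data structures, the analogue of perfect unlearning is history independence (Naor and Teague, 2001), whose cost is studied by Buchbinder and Petrank (2003).

**Lower bounds.** Van Waerebeke et al. (2025) bound the minimax computation time of a single request for strongly convex losses. We know of no earlier tight separation, in communication rounds, between sequential unlearning with and without a secret state.

### 2.2 Federated Optimization and FedAvg

There are $M$ clients with equal weights. Client $i$ has a loss $f_i$ on $\mathbb R^d$, and $f_I$ is the average loss over a set $I$ of clients. Starting from $\theta$, client $i$ performs $K$ local steps with learning rate $\eta$ and returns its displacement $u_i(\theta)$.

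As in McMahan et al. (2018), the server adds Gaussian noise. From $\theta^0=0$, it iterates
$$\theta^{n+1}=\theta^n+\omega(I,\theta^n)+\sigma\xi^n,\qquad \omega(I,\theta)=\frac1{|I|}\sum_{i\in I}u_i(\theta),\tag{1}$$
where the $\xi^n$ are independent standard Gaussian vectors. We write $P_I$ for the law of $(\theta^0,\dots,\theta^N)$.

Our upper bounds assume only that the maps $u_i$ are measurable and that
$$\|u_i(\theta)-u_j(\theta)\|\le C\quad\text{for all }i,j,\theta.\tag{2}$$
Clipping enforces (2) for any loss. The maps may also depend on the round, which covers local SGD after conditioning on the clients' mini-batch seeds. We set
$$\lambda=\frac{C\sqrt N}{\sigma M}$$
and assume $\lambda\le1$.

For a sense of scale, take $K=1$, $\beta$-smooth losses with initial gap $F$, and client gradients that differ by at most $G$. With $\eta=1/\beta$, $N=\beta F/\alpha^2$ and $\sigma=\alpha/(\beta\sqrt d)$, the descent lemma bounds the average squared gradient norm by $3\alpha^2$ in expectation. In this case $\lambda=G\sqrt{Nd}/(\alpha M)$.

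### 2.3 Federated Unlearning

A *scheme* first trains on the set $I_0$ of all clients. It then receives requests $c_1,\dots,c_U$ one at a time, and we put $I_u=I_{u-1}\setminus\{c_u\}$. Requests do not depend on the scheme's randomness.

To process $c_u$, the server uses its stored state, the request, fresh randomness, and communication with the clients in $I_{u-1}$. In one round, it sends a finite set of models and receives each client's update at each of them. It then publishes a model $\hat\theta_u$ and stores a new state. The *cost* is the total number of rounds after the initial training. Our own schemes never contact $c_u$.

**Definition 2.** A scheme satisfies

- $(\epsilon,\delta)$-*model unlearning* if $\hat\theta_u$ is $(\epsilon,\delta)$-indistinguishable from the final model under $P_{I_u}$;
- $(\epsilon,\delta)$-*server unlearning* if its entire state after $u$ requests is $(\epsilon,\delta)$-indistinguishable from a law $\Pi(I_u,u)$ that depends only on $u$ and on the identities and losses of the clients in $I_u$.

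Each condition must hold for every instance, every fixed request sequence and every $u$.

Both conditions protect all departed clients jointly. When we consider a random order, only the cost is averaged over it. The guarantee must still hold for every order.

FedEraser (Liu et al., 2021) reuses stored client updates without a formal guarantee. Tao et al. (2024) obtain exact FU by subsampling, and Yin et al. (2026) treat exact FU for zeroth-order training. Table 2 compares the methods that apply to (1).

| Method | Model | Server | Rounds per request |
|---|---|---|---|
| Retraining | exact | exact | $N$ |
| Stepwise coupling (Ullah et al., 2021) | exact | exact | $O(N^{3/2}\lambda)$ |
| SER (Theorem 2) | exact | exact | $O(N\lambda)$ |
| PER (Theorem 3) | exact | not unlearned | $\tilde O(N\lambda^2)$ in random order |

*Table 2: Unlearning methods for noisy FedAvg with arbitrary losses.*

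## 3 Unlearning a Single Client with ER

### 3.1 Measuring a Client's Contribution

Let $(\theta^0,\dots,\theta^N)\sim P_I$, and let $I'\subset I$ be the nonempty set of remaining clients. Define
$$\Delta_n=\|\omega(I,\theta^n)-\omega(I',\theta^n)\|.$$
For $I'=I\setminus\{c\}$, this is the quantity logged by SIFU, and (2) gives $\Delta_n\le C/|I|$. SIFU adds the $\Delta_n$ with weights that grow exponentially in the non-convex case. ER depends only on their root sum of squares.

Like FedEraser, our server stores the clients' updates along the trajectory, so it computes $\omega(I',\theta^n)$ without communication. A server that stores only aggregates can obtain these vectors with one additional round per request.

### 3.2 Exact Rewinding (ER)

Let $p_n$ and $q_n$ be the Gaussian densities of the next model given $\theta^n$, under $I$ and $I'$ respectively.

> **Algorithm 1: ER**, with parameter $a\in(0,1]$
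>
> 1. Set $a_0=a$. For $n=0,\dots,N-1$, compute
> $$e_n=\int(a_nq_n-p_n)_+,\qquad a_{n+1}=\min\Big\{1,\ a_n\frac{q_n(\theta^{n+1})}{p_n(\theta^{n+1})}\Big\}.$$
> 2. Toss independent coins $0,\dots,N$. Coin $N$ succeeds with probability $a_N$. Coin $n<N$ succeeds with probability $e_n/(1-a_n+e_n)$, where $0/0=0$.
> 3. If no coin succeeds, return $\bot$. Otherwise, let $T$ be the last successful index.
> 4. If $T=N$, return the stored trajectory.
> 5. If $T<N$, keep $\theta^0,\dots,\theta^T$ and draw the next model from the density $(a_Tq_T-p_T)_+/e_T$. Complete the trajectory by running (1) with $I'$, and return it.

The densities $p_n$ and $q_n$ differ along one direction, so $e_n$ and the draw in step 5 reduce to one-dimensional computations. Only step 5 communicates, and it takes at most $N$ rounds.

With $a=1$, the selection rule is the block verification rule of speculative decoding (Sun et al., 2025), with the old trajectory as the draft. Scaling down acceptance so that several drafts can be tried is also used by Sun et al. (2023). We include a full proof of the version needed here.

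**Theorem 1.** *If its input has law $P_I$, ER returns $\bot$ with probability $1-a$. Conditionally on not returning $\bot$, its output has law $P_{I'}$. Step 5 is executed with probability $\sum_{n<N}\mathbb Ee_n$. For $a=1$, this probability is at most*
$$\frac3\sigma\Big(\mathbb E\sum_{n<N}\Delta_n^2\Big)^{1/2}.$$

*Proof.* See Appendix A. ∎

## 4 Sequential FU with SER and PER

### 4.1 Unlearning the Server's Memory

Sequential ER (SER) stores one trajectory and the current clients' updates along it. At each request, it applies ER with $a=1$ and publishes the final model. It keeps only the returned trajectory and the remaining clients' updates along it.

**Theorem 2.** *SER satisfies exact model unlearning and exact server unlearning. For every sequence of $U\le M/2$ requests, its expected cost is at most $6\lambda NU$.*

*Proof.* By Theorem 1 and induction, the trajectory after $u$ requests has law $P_{I_u}$. The rest of the state is determined by that trajectory and the remaining clients. Since $\Delta_n\le2C/M$, each request communicates with probability at most $6\lambda$. ∎

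### 4.2 Exploiting a Random Order

SER pays for each departure separately. In a random order, however, the effects of successive departures largely cancel, so $k$ of them move the aggregate by about $\sqrt k\,C/M$. The same effect underlies the passage from differential privacy to replicability (Bun et al., 2023). Pooled ER (PER) exploits it by comparing every new client set with one earlier set.

> **Algorithm 2: PER**
>
> Set $\ell=2\ln(4N/\lambda)$, $J=\lceil2\ell\rceil$ and $k=\lceil(16\ell\lambda)^{-2}\rceil$.
>
> **Training, and every request whose index $b$ is a multiple of $k$.** Replace the pool by $J$ independent trajectories from $P_{I_b}$, computed in parallel. Store the aggregates and the client updates along them. Publish the final model of the first trajectory.
>
> **Every other request $u$.**
> 1. Apply ER with $I=I_b$, $I'=I_u$ and $a=1/2$ to the pool's trajectories in turn, until a call does not return $\bot$.
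> 2. Publish the final model of that call. If every call returns $\bot$, retrain on $I_u$ and publish the result.
> 3. Leave the pool's trajectories and aggregates unchanged.

**Theorem 3.** *PER satisfies exact model unlearning. For $U\le M/2$ requests in uniformly random order, its expected cost is at most $257\,\ell^2\lambda^2NU$.*

*Proof.* See Appendix B. ∎

Suppose a quarter of the federation leaves in random order. The bound for SER amounts to $O(C\sqrt N/\sigma)$ retrainings in total, whatever the value of $M$. The bound for PER amounts to $\tilde O(C^2N/(\sigma^2M))$ retrainings, which decreases as the federation grows. In exchange, PER keeps the old aggregates, which depend on the departed clients.

## 5 Lower Bounds

### 5.1 Setup

We take $K=1$, so that $u_i=-\eta\nabla f_i$, and consider losses that satisfy (2) and have $(1/\eta)$-Lipschitz gradients. Clients may return loss values as well as gradients. A scheme may send up to $Q$ models in total, training included, and may group them into rounds as it likes. Its memory and computation are unrestricted.

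The scheme need not train with FedAvg. We ask only that its loss be comparable.

**Definition 3.** A scheme is *accurate* if the following holds for every such instance, every fixed request sequence, every $u$ and every $v\in\mathbb R$. If $f_{I_u}(\theta^N)\le v$ with probability at least $0.99$ under $P_{I_u}$, then $f_{I_u}(\hat\theta_u)\le v+\sigma^2/\eta$ with probability at least $0.9$.

Every scheme with $(1,0.07)$-model unlearning is accurate, because $0.01e+0.07<0.1$.

### 5.2 Results

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $L=\lceil10\ln(QMN)\rceil$, and suppose that*
$$d\ge2L+1,\qquad N\ge c_0L^4,\qquad C\ge c_0L\sigma\sqrt N,\qquad\lambda\le1,\qquad U\le M/4.$$
*Consider any accurate scheme that sends at most $Q$ models.*

*(a) If $U\ge c_0L^3/\lambda$, some instance and some fixed request sequence have expected cost at least $c_1\lambda NU/L^4$.*

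*(b) If $U\ge c_0L^5/\lambda^2$, some instance has expected cost at least $c_1\lambda^2NU/L^6$ under a uniformly random order.*

*(c) If $U\ge c_0L^3/\lambda$ and the scheme satisfies $(1,1/M)$-server unlearning, some instance has expected cost at least $c_1\lambda NU/L^6$ under a uniformly random order.*

*Proof.* See Appendices C and D. ∎

For $Q$ polynomial in $M$ and $N$, Theorems 2–4 give Table 1. Below the stated thresholds on $U$, the corresponding upper bounds amount to polylogarithmically many retrainings in total.

The idea behind (c) is as follows. A run of about $1/\lambda$ aligned departures moves the solution far enough to force a retraining. Each request in such a run, seen alone, looks like a random request. A server with an unlearned memory cannot tell whether a run is in progress, so it must pay at the same rate when the departures cancel.

## 6 Conclusions

For noisy FedAvg, the round complexity of sequential unlearning depends on the order of the requests and on what the server may remember. Relaxing exact unlearning to $(1,1/M)$-unlearning changes it by logarithmic factors only. Keeping records of departed clients gives a quadratic gain in a random order, and no scheme that unlearns its memory obtains this gain.

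The results have limits. Our schemes need noise during training, which SIFU does not, and they save rounds only when $\lambda$ is small. Requests chosen after seeing the published models are not covered. The lower bounds concern gradient queries with $K=1$ and leave polylogarithmic gaps.

## A Exact Rewinding, Proof of Theorem 1

Let $\mathcal F_n$ be generated by $\theta^0,\dots,\theta^n$. As functions of the next model,
$$a_nq_n=a_{n+1}p_n+(a_nq_n-p_n)_+.\tag{3}$$
Integrating gives $\mathbb E[a_{n+1}\mid\mathcal F_n]=a_n-e_n$.

**Law of $T$.** Put $T=-1$ when no coin succeeds. We show by backward induction that $\mathbb P(T\ge n\mid\mathcal F_n)=a_n$. This holds for $n=N$. If it holds for $n+1$, then $\mathbb P(T>n\mid\mathcal F_n)=a_n-e_n$. Given $\mathcal F_n$, coin $n$ is independent of the later models and coins. Hence
$$\mathbb P(T=n\mid\mathcal F_n)=(1-a_n+e_n)\frac{e_n}{1-a_n+e_n}=e_n,\tag{4}$$
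which completes the induction. In particular, $\mathbb P(T=-1)=1-a$, and step 5 has probability $\sum_{n<N}\mathbb Ee_n=a-\mathbb Ea_N$.

**Law of the output.** Define a measure $\nu_n$ on trajectories as follows: draw $\theta^0,\dots,\theta^n$ under $P_I$, weight by $a_n$, and continue with $I'$. Then $\nu_0=aP_{I'}$, and $\nu_N$ is the law of the output restricted to $\{T=N\}$. By (3) and (4), $\nu_n-\nu_{n+1}$ is the law of the output restricted to $\{T=n\}$. Summing, its law restricted to $\{T\ge0\}$ is $aP_{I'}$.

**Probability of rewinding.** Put
$$b_n=\frac{\omega(I',\theta^n)-\omega(I,\theta^n)}\sigma,\qquad Z_n=\sum_{s<n}\langle b_s,\xi^s\rangle,\qquad V_n=\sum_{s<n}\|b_s\|^2.$$
The log-likelihood ratio of the first $n$ steps is $\Lambda_n=Z_n-V_n/2$. For $a=1$, unrolling the recursion gives $\ln a_N=\min_{0\le n\le N}(\Lambda_N-\Lambda_n)$. Therefore
$$1-a_N\le-\ln a_N\le\max_nZ_n-Z_N+V_N/2.$$
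Let $v=\mathbb EV_N$. The process $Z$ is a centred martingale with $\mathbb EZ_N^2=v$. Doob's inequality gives $1-\mathbb Ea_N\le2\sqrt v+v/2$. This is at most $3\sqrt v$ when $v\le1$, and the claim is trivial otherwise. ∎

## B Random Requests, Proof of Theorem 3

**Exactness.** Fix the request sequence. The pool is replaced at fixed times and is not modified in between. At request $u$, it therefore consists of $J$ independent samples from $P_{I_b}$. By Theorem 1, the calls to ER return $\bot$ independently with probability $1/2$, and otherwise return a sample from $P_{I_u}$. The fallback has that law too.

**Cost.** We use Theorem 3.5 of Pinelis (1994). If a martingale in a Hilbert space starts at $0$ and has at most $j$ increments, each of norm at most $h$, then its norm reaches $t$ with probability at most $2\exp(-t^2/(2jh^2))$.

Fix $u$ with $b<u<b+k$, condition on $I_b$, and consider one trajectory of the pool. We keep the notation of Appendix A.

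The trajectory is independent of the later requests. Given the trajectory, $j\mapsto\omega(I_{b+j},\theta^n)$ is a martingale whose increments have norm at most $2C/M$. Apply Pinelis's bound with $t=(2C/M)\sqrt{2(k-1)\ell}$ and take a union bound over $n$. Except with probability $2Ne^{-\ell}$,
$$V_N\le8(k-1)\ell\lambda^2\le v_0:=\frac1{32\ell}.$$

Given the requests instead, $\exp(sZ_n-s^2V_n/2)$ is a nonnegative martingale of mean one. Its maximal inequality with $s=1/(4v_0)$ gives
$$\mathbb P\big(\max_nZ_n\ge1/4,\ V_N\le v_0\big)\le e^{-1/(32v_0)}=e^{-\ell}.$$

Suppose that $V_N\le v_0$ and $\max_nZ_n<1/4$. Then $a_n\le e^{\Lambda_n}/2\le e^{1/4}/2$. Under $q_n$, the variable $\ln(q_n/p_n)$ is Gaussian with mean $\|b_n\|^2/2$ and variance $\|b_n\|^2\le v_0$. Since $\ln2-1/4-v_0/2\ge1/4$,
$$e_n\le\int_{\{a_nq_n>p_n\}}q_n\le e^{-1/(32v_0)}=e^{-\ell}.$$
As $e_n\le1$ always, we obtain
$$\sum_{n<N}\mathbb Ee_n\le N(2N+2)e^{-\ell}\le4N^2e^{-\ell}.$$

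Given the requests, trajectory $j$ of the pool is tried with probability $2^{1-j}$, independently of its value. Request $u$ therefore communicates with probability at most $2^{-J}+8N^2e^{-\ell}\le\lambda^2$. Replacing the pool costs $N\lfloor U/k\rfloor\le256\ell^2\lambda^2NU$ rounds in total. Adding the two costs proves the theorem. ∎

## C Hard Instances for Theorem 4

The clients' average selects one of many hidden curves. FedAvg follows that curve to its end, and any other method needs many rounds to do so. Hiding a chain from parallel queries is a standard device (Nemirovski, 1994; Carmon et al., 2020). Here, the remaining clients determine which chain matters.

### C.1 Definitions

Replacing $\theta$ by $\theta/\sigma$ and $f_i$ by $\eta f_i/\sigma^2$, we may assume $\sigma=\eta=1$. We write $\theta=(\tau,x,y)\in\mathbb R\times\mathbb R^L\times\mathbb R^L$. Any further coordinates do not enter the losses. We take $c_0$ sufficiently large, and constants in $O(\cdot)$ do not depend on it. Set
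$$\kappa=\frac LN,\qquad R=\frac C{2\kappa},\qquad r=40L,\qquad w=\frac1{400L},\qquad D=480C,$$
$$H=\Big\lfloor\frac R{4D}\Big\rfloor=\Big\lfloor\frac N{3840L}\Big\rfloor,\qquad \rho=\frac{2\cdot10^4L\sqrt N}R=\frac{4\cdot10^4L^2}{\lambda M}.$$
The hypotheses give $\lambda M=C\sqrt N\ge c_0^2L^5$. Hence
$$\rho M\ge1,\qquad\rho\le\frac{4\cdot10^4}{c_0^2L^3}.\tag{5}$$

Let $\psi(t)$ equal $0$ for $t\le0$, $3t^2-2t^3$ on $[0,1]$, and $1$ for $t\ge1$. Define
$$g(\tau)=\psi\Big(\frac{8\tau}R-1\Big),\qquad\chi(v)=\prod_{j=1}^L\psi\Big(\frac{1/2-|v_j|}w\Big),\qquad\phi(v)=(1-\|v\|^2)_+^2.$$

**Hidden data.** Draw an offset $o$ uniformly from $[0,\rho)^L$. The *keys* are the points of $(o+\rho\mathbb Z^L)\cap[-2,2]^L$. The *cell* of a key $z$ is the set of models with $\tau>0$ and $\|x/\tau-z\|_\infty<\rho/2$. Cells are disjoint.

For each key, put $y_{z,0}=0$ and draw $y_{z,1},\dots,y_{z,H}$ uniformly from the ball of radius $4r$. All these draws are independent. With $\tau_i=R/4+iD$, define the curve
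$$\gamma_z(\tau)=\sum_{i<H}(y_{z,i+1}-y_{z,i})\,\psi\Big(\frac{\tau-\tau_i}D\Big).$$
It equals $0$ for $\tau\le R/4$ and $y_{z,H}$ for $\tau\ge\tau_H$, where $\tau_H\le R/2$. Moreover, $\|\gamma_z'\|\le12r/D=L/C$ and $\|\gamma_z''\|\le48r/D^2$.

**Losses.** Each client has a *type* $s\in\{\pm e_1,\dots,\pm e_L\}$, where $e_j$ now denotes a standard basis vector. Its loss is
$$f_s(\theta)=\frac\kappa2\|(\tau,x)-R(1,s)\|^2-W(\theta),$$
where
$$W(\theta)=\frac{r^2}{16}\Big[(1-g(\tau))\,\phi\Big(\frac yr\Big)+g(\tau)\sum_z\chi\Big(\frac{x/\tau-z}\rho\Big)\phi\Big(\frac{y-\gamma_z(\tau)}r\Big)\Big].$$
The second term is read as zero where $g=0$. We have $0\le W\le100L^2$.

Let $\mu(I)$ be the average type in $I$. Up to an additive constant, $f_I$ equals
$$\bar f_I(\theta)=\frac\kappa2\|(\tau,x)-R(1,\mu(I))\|^2-W(\theta).$$

### C.2 Properties of the Losses

**Lemma 1.** *The losses satisfy (2) and have $1$-Lipschitz gradients.*

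*Proof.* Two gradients differ by $\kappa R\|s-s'\|\le C$.

The function $W$ has a locally Lipschitz gradient, so it suffices to bound its Hessian almost everywhere. On the cell of $z$, we have $W=\frac{r^2}{16}A\Phi$, where
$$A=1-g+g\,\chi\Big(\frac{x/\tau-z}\rho\Big),\qquad\Phi=\phi\Big(\frac{y-\gamma_z(\tau)}r\Big).$$
This holds because $\gamma_z=0$ wherever $g<1$. Outside the cells, the same formula holds with $\chi=0$ and $\gamma_z=0$. Both $A$ and $\Phi$ lie in $[0,1]$.

The first two derivatives of $\chi$ have norms $O(\sqrt L/w)$ and $O(L/w^2)$. Where $\tau\ge R/8$ and $\|x/\tau\|_\infty\le3$, those of $(\tau,x)\mapsto x/\tau$ have norms $O(\sqrt L/R)$ and $O(\sqrt L/R^2)$. Those of $g$ are $O(1/R)$ and $O(1/R^2)$. Since $w\rho R=50\sqrt N$ and $R\ge\sqrt N$,
$$\|\nabla A\|=O(L/\sqrt N),\qquad\|\nabla^2A\|=O(L^2/N).$$

From $\|\nabla\phi\|\le2$ and $\|\nabla^2\phi\|\le8$, we get
$$\|\nabla\Phi\|=O(1/r),\qquad\|\nabla^2\Phi\|\le\frac{8+O(L/C)}{r^2}.$$
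Thus
$$\|\nabla^2W\|\le\frac12+O\Big(\frac{L^4}N+\frac{L^2}{\sqrt N}+\frac LC\Big)\le\frac34.$$
Finally, $\kappa\le1/4$. ∎

Call the offset *good* for $I$ if some key $z$ satisfies $\|\mu(I)-z\|_\infty\le(1/2-2w)\rho$. For each fixed $I$, this has probability at least $1-4wL=0.99$.

**Lemma 2.** *If the offset is good for $I$, then $\bar f_I(\theta^N)\le-70L^2$ with probability at least $0.99$ under $P_I$.*

*Proof.* Write $\mu=\mu(I)$, and let $z$ be the corresponding key. Consider the event on which, for every $n$:

- each of the $2L+1$ relevant coordinates of $\xi^n$ has absolute value at most $\sqrt L$;
- each $(\tau,x)$-coordinate of $\sum_{s<n}(1-\kappa)^{n-1-s}\xi^s$ has absolute value at most $\sqrt N$.

The coordinates in the second item have variance at most $1/\kappa=N/L$. The event therefore fails with probability at most $2(3L+2)Ne^{-L/2}\le0.01$.

On this event, we prove by induction that
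$$\|(\tau^n,x^n)-(1-(1-\kappa)^n)R(1,\mu)\|_\infty\le2\sqrt N,\qquad\|y^n-\gamma_z(\tau^n)\|\le r/4.\tag{6}$$
Both bounds hold at $n=0$. Assume that they hold up to $n$.

If $\tau^n\ge R/8$, then $\|x^n/\tau^n-\mu\|_\infty\le32\sqrt N/R<w\rho$, so the factor $\chi$ of the key $z$ equals one near $\theta^n$. If $\tau^n<R/8$, then $g$ and $\gamma_z$ vanish near $\theta^n$. In both cases, locally,
$$W=\frac{r^2}{16}\,\phi\Big(\frac{y-\gamma_z(\tau)}r\Big).$$

Hence $\nabla_xW=0$ and $|\partial_\tau W|\le3L^2/C$ at $\theta^n$, and likewise at the earlier iterates. The accumulated effect of $W$ on $(\tau^{n+1},x^{n+1})$ is at most $3L^2/(C\kappa)\le\sqrt N$. With the noise bound, this proves the first part of (6) at $n+1$.

Next, $|\tau^{n+1}-\tau^n|\le\kappa(R+2\sqrt N)+3L^2/C+\sqrt L\le C$, so $\gamma_z$ moves by at most $L$. The gradient step multiplies $v=y^n-\gamma_z(\tau^n)$ by $1-\frac14(1-\|v\|^2/r^2)\le49/64$. The noise in $y$ has norm at most $L$. The new distance to the curve is therefore at most
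$$\frac{49}{64}\cdot\frac r4+2L\le\frac r4,$$
which completes the induction.

Finally, $(1-\kappa)^NR\le e^{-L}MN\le1$. By (6), the quadratic term at $\theta^N$ is at most $\frac\kappa2(L+1)\,9N\le9L^2$. Also, $W(\theta^N)\ge100L^2(15/16)^2\ge80L^2$. ∎

**Lemma 3.** *If $\bar f_I(\theta)<0$, then $\tau\ge\tau_H$, and $\theta$ lies in the cell of a key $z$ with $\|z-\mu(I)\|_\infty\le2\rho$ and $\|y-y_{z,H}\|<r$.*

*Proof.* We have $W(\theta)>0$ and
$$\|(\tau,x)-R(1,\mu(I))\|\le\sqrt{200L^2/\kappa}\le15\sqrt{LN}.$$
Thus $\tau\ge R/2\ge\tau_H$ and $\|x/\tau-\mu(I)\|_\infty\le60\sqrt{LN}/R\le\rho$. As $g(\tau)=1$, the remaining claims follow from $W(\theta)>0$. ∎

### C.3 An Unpredictable Move Costs $H$ Rounds

**Lemma 4.** *Let the types and the requests be random, and independent of the hidden data and of the scheme's randomness. Fix $u<u'$, and let $\mathcal H$ record the types and the first $u$ requests. Let $\mathcal G$ be an event determined by the types and the requests, with $\mathbb P(\mathcal G)\ge0.9$. Suppose that, for every $z\in\mathbb R^L$,*
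$$\mathbb P\big(\mathcal G,\ \|\mu(I_{u'})-z\|_\infty\le2\rho\ \big|\ \mathcal H\big)\le2^{-L}.\tag{7}$$
*Then an accurate scheme spends at least $H$ rounds on requests $u+1,\dots,u'$ with probability at least $1/2$.*

*Proof.* **Curves cannot be skipped.** Call $[\tau_i,\tau_{i+1})$ segment $i$ for $i<H$, and $[\tau_H,\infty)$ segment $H$. Let $n_z$ count the completed rounds that contained a query in the cell of $z$. A query in that cell is *premature* if it lies in a segment $i>n_z$. It is *lucky* if it is premature and $\|y-\gamma_z(\tau)\|\le r$. We treat $\hat\theta_{u'}$ as one further query.

Consider a modified execution that answers premature queries as if $W$ vanished there, and that stops if the budget $Q$ is exceeded. It agrees with the real execution until the first lucky query. Its answers use only the points $y_{z,i}$ with $i\le n_z$. Given its transcript, the other points thus remain independent and uniform.

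For a premature query, $\gamma_z(\tau)$ is a convex combination of at most two such points, and one of them has coefficient at least $1/2$. Given the other, the query is lucky only if this point falls in a specified ball of radius $2r$. This has probability at most $2^{-L}$. A lucky query therefore occurs with probability at most $(Q+1)2^{-L}$.

**The required curve is new.** At most $Q$ cells have been queried by the end of request $u$. Given $\mathcal H$, their keys are independent of the later requests. By (7), the probability that $\mathcal G$ holds and one of these keys is within $2\rho$ of $\mu(I_{u'})$ is at most $Q2^{-L}$.

**Its end must be found.** The offset is good for $I_{u'}$ with probability at least $0.99$. In that case, Lemma 2 and accuracy give $\bar f_{I_{u'}}(\hat\theta_{u'})<0$ with probability at least $0.9$.

The failure probabilities, including that of $\mathcal G$, sum to at most $0.21+(2Q+1)2^{-L}\le1/2$. Outside these failures, Lemma 3 places $\hat\theta_{u'}$ at the end of a curve whose cell had not been queried by time $u$. The model is not lucky, so that cell was queried in at least $H$ rounds afterwards. ∎

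## D Lower Bounds, Proof of Theorem 4

In each part, we bound the expected cost on a random instance. Averaging then gives a fixed instance, and in (a) a fixed request sequence. Note that $H=\Omega(N/L)$.

Let $m=\lceil3\rho M\rceil\le4\rho M$. A *burst* draws fresh uniform signs $\zeta\in\{\pm1\}^L$. For $j=1,\dots,L$ in turn, it deletes $m$ uniformly chosen remaining clients of type $\zeta_je_j$. A burst has $Lm=O(L^3/\lambda)$ requests.

Different sign vectors lead to averages at $\ell_\infty$-distance at least $2m/M>4\rho$. Hence a burst satisfies (7), with $\mathcal G$ the sure event.

### D.1 Worst Order

Give each type to at least $\lfloor M/(2L)\rfloor$ clients, and run $\lfloor U/(Lm)\rfloor$ consecutive bursts. Each type loses at most $U/L\le M/(4L)$ clients, so all bursts are feasible. By Lemma 4, the expected cost is at least
$$\Big\lfloor\frac U{Lm}\Big\rfloor\frac H2=\Omega\Big(\frac{\lambda NU}{L^4}\Big).$$
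This proves (a).

### D.2 Random Order

For each $j$, form $\lfloor M/(2L)\rfloor$ pairs of clients with types $e_j$ and $-e_j$. Leftover clients receive arbitrary types. Put
$$n_1=\lceil(4\rho M+2)^2\rceil,\qquad n_0=4Ln_1=O(L^5/\lambda^2).$$
Consider a window of requests $u+1,\dots,u'$ with $u'=u+n_0\le M/4$, and let $n'=M-u'$.

Call a pair *split* if one member leaves during the window and the other is still present after it. A given pair is split with probability
$$\pi=\frac{2n_0n'}{M(M-1)}\ge\frac{3n_0}{2M}.$$
Two given pairs are both split with probability
$$\pi^2\Big(1-\frac1{n_0}\Big)\Big(1-\frac1{n'}\Big)\frac{M(M-1)}{(M-2)(M-3)}\le\pi^2\,\frac{(M-4)(M-1)^2}{M(M-2)(M-3)}\le\pi^2.$$

For each $j$, the number of split pairs thus has mean at least $n_0/(2L)=2n_1$ and variance at most its mean. Let $\mathcal G$ be the event that every $j$ has at least $n_1$ split pairs. Chebyshev's inequality gives $\mathbb P(\mathcal G)\ge1-2L/n_1\ge0.9$.

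Condition on the order up to exchanges within split pairs. This determines $\mathcal H$ and $\mathcal G$. Each coordinate of $n'\mu(I_{u'})$ is then a constant plus a sum of independent fair signs, and the coordinates are independent.

On $\mathcal G$, each sum has at least $n_1$ terms, so its atoms have mass at most $n_1^{-1/2}$. An interval of length $4\rho n'$ contains at most $2\rho M+1$ of its possible values. Each coordinate therefore meets its constraint in (7) with probability at most $1/2$, and (7) holds.

Applying Lemma 4 to $\lfloor U/n_0\rfloor$ disjoint windows gives an expected cost of $\Omega(\lambda^2NU/L^6)$. This proves (b).

### D.3 Random Order with Server Unlearning

**The random process.** Draw the vector of type counts uniformly among the compositions of $M$ into $2L$ nonnegative parts. Assign the types uniformly to the client identities, and delete clients in uniformly random order.

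Let $S_n$ be the number of compositions of $n$ into $2L$ nonnegative parts. Suppose the counts are uniform when $n$ clients remain. After one deletion, any composition $(n_s)$ of $n-1$ has probability
$$\sum_s\frac{n_s+1}{nS_n}=\frac{n-1+2L}{nS_n}.$$
The counts therefore stay uniform at all times.

Fix $u$ with $u+Lm\le U$, and put $n=M-u$. Each value of a given count has probability at most $(2L-1)/(n+2L-1)\le2L/n$. By a union bound, the event $\mathcal A$ that every count at time $u$ is at least $\lfloor n/(8L^2)\rfloor$ has probability at least $1/2$.

**The hybrid process.** Run the random process up to time $u$, conditioned on $\mathcal A$, and then run a burst. By (5), $m+1\le n/(16L^2)$, so every count stays at least $n/(16L^2)$ during the burst.

Let $X_t$ be the minimum of $H$ and the number of rounds spent on request $t$. Lemma 4 gives
$$\sum_{t=u+1}^{u+Lm}\mathbb E_{\mathrm{hyb}}X_t\ge\frac H2.\tag{8}$$

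**One hybrid step resembles one random step.** For $t$ in this window, let $Y_t$ consist of $I_{t-1}$, the types of its clients, and the request $c_t$. We claim that, for every value $Y$,
$$\mathbb P_{\mathrm{hyb}}(Y_t=Y)\le32L^2\,\mathbb P_{\mathrm{rand}}(Y_t=Y).\tag{9}$$
This follows from three comparisons.

1. Given $\zeta$, the hybrid counts after $i$ steps are a fixed translate of the counts at time $u$. Each count vector thus has probability at most $2/S_n\le2/S_{n-i}$, which is twice its probability in the random process.
2. Both processes are invariant under permutations of the identities. Given the counts, the remaining identities and their types are therefore uniform in both.
3. Given these, a particular client is requested with probability at most $16L^2/n$ in the hybrid process, and at least $1/n$ in the random process.

**Transferring the cost.** Let $B_t$ be the expectation of $X_t$ when request $c_t$ is processed from a state drawn from $\Pi(I_{t-1},t-1)$. It is a function of $Y_t$ and the hidden data alone. In both processes, the hidden data have the same law and are independent of $Y_t$. Hence (9) gives
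$$\mathbb E_{\mathrm{hyb}}B_t\le32L^2\,\mathbb E_{\mathrm{rand}}B_t.$$

For a fixed instance and request sequence, the conditional expectation of $X_t$ is a $[0,H]$-valued function of the state. Apply server unlearning, with $\epsilon=1$ and $\delta=1/M$, once in each direction:
$$\mathbb E_{\mathrm{hyb}}X_t\le e\,\mathbb E_{\mathrm{hyb}}B_t+\frac HM,\qquad\mathbb E_{\mathrm{rand}}B_t\le e\,\mathbb E_{\mathrm{rand}}X_t+\frac HM.$$
Together with (8), these inequalities yield
$$\frac H2\le32e^2L^2\sum_{t=u+1}^{u+Lm}\mathbb E_{\mathrm{rand}}X_t+(32eL^2+1)\frac{LmH}M.$$
The last term is $O(L^3\rho H)$, which is at most $H/4$ by (5).

Every window of $Lm$ random requests therefore costs at least $H/(128e^2L^2)$ rounds in expectation. Summing over $\lfloor U/(Lm)\rfloor$ disjoint windows gives $\Omega(\lambda NU/L^6)$. This proves (c). ∎
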